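\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb, url}
\usepackage[margin=0.85in]{geometry}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{proposition}[thrm]{Proposition}
\newtheorem{assumption}[thrm]{Assumption}

\newenvironment{proof}{\noindent {\bf Proof. }}{\hfill $\Box$ \medskip\par}

\newcommand{\Pmax}{P_{\max}}
\newcommand{\wmax}{w^{\max}}
\newcommand{\wmin}{w^{\min}}
\newcommand{\winit}{w_{\text{init}}}
\newcommand{\wfin}{w_{\text{fin}}}

\title{Hidden convexity of a speed planning problem\\ through a single forward pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a power-limited vehicle that must cover a given path, with prescribed initial and final speeds, at the least combined cost in time and energy.
Ardizzoni, Consolini, Laurini and Locatelli showed that a convex relaxation of this non-convex problem becomes exact when the lower bounds on the speed are tightened.
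We give a short, self-contained proof of their theorem.
An energy balance turns the objective function into a constant plus three losses, and one forward pass makes any relaxed speed profile feasible without increasing any of them.
The proof needs no perturbation estimate.
It removes one of the three original assumptions and weakens another.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper is concerned with the choice of a speed profile that balances travel time against energy for a vehicle on a fixed road.
We work with the discretized model of~\cite{ACLL}, in which the road is sampled at $n$ points at distance $h>0$ from each other.
The notation is the following:
\begin{itemize}
\item $w_i$ is the (scaled) squared speed at point $i$, and $f_i$ is the traction or braking force per unit mass over step $i$, which joins points $i$ and $i+1$;
\item $M>0$ is the mass, $\Pmax>0$ is the maximum power, and $p=\Pmax/M$;
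\item $g>0$ is the gravitational acceleration, $\mu>0$ is the friction coefficient, and $\gamma\geq 0$ is the drag coefficient per unit mass;
\item $b_i=g(\sin\alpha_i+c)$, where $\alpha_i$ is the slope angle and $c$ is the rolling resistance coefficient;
\item $\eta\in[0,1]$ is the recovered fraction of the braking energy, and $\lambda\geq 0$ is the weight of energy.
\end{itemize}
The forces are determined by the speeds through
\begin{equation}
\label{eq:dyn}
f_i=\frac{w_{i+1}-w_i}{h}+\gamma w_i+b_i,\qquad i=1,\ldots,n-1,
\end{equation}
and the problem reads
\begin{subequations}
\label{eq:prob}
\begin{align}
\min_w\quad & \sum_{i=1}^{n-1}h\left(\lambda M\max\{\eta f_i,f_i\}+\frac{1}{\sqrt{w_i}}\right) \label{eq:obj}\\
\text{such that}\quad & |f_i|\leq g\mu && i=1,\ldots,n-1, \label{eq:force}\\
& f_i\leq p/\sqrt{w_i} && i=1,\ldots,n-1, \label{eq:power}\\
& \wmin_i\leq w_i\leq\wmax_i && i=1,\ldots,n. \label{eq:box}
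\end{align}
\end{subequations}
Here $\wmin_1=\wmax_1=\winit\geq0$ and $\wmin_n=\wmax_n=\wfin\geq0$ express the boundary conditions, and $\wmin_i=0$ at the other points.
Throughout, only vectors with $w_1,\ldots,w_{n-1}>0$ are admitted, so that the travel time is finite.

The power constraints~\eqref{eq:power} make the problem non-convex.
Nevertheless, the main result of~\cite{ACLL}, Proposition~5.1, states that it has the same optimal value and solution as a convex problem.
Our proof of this fact rests on one observation.
Up to a constant, the relaxed cost charges only for drag, for braking, and for engine power left unused.
A vehicle that has fallen behind a relaxed profile in speed, and is catching up at full power, suffers less drag, does not brake, and leaves no power unused.

\subsection{Literature Review}
We recall first the works from which our tools are taken, and then the known exactness results.

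\subsubsection{Forward passes and energy balances}
The squared speed is the usual variable in convex formulations of minimum-time problems~\cite{LB,Ver}.
References~\cite{CLMP,PP} solve such problems by one backward and one forward sweep along the path.
Our recursion~\eqref{eq:pass} is a forward sweep of this kind, with the relaxed profile in the role of the speed limit.
Rewriting traction work through the work--energy identity is also classical, and the removal of a telescoping term from a stage cost is familiar from the rotated costs of economic model predictive control~\cite{DAR}.
Our contribution is to apply the identity to the relaxed \emph{travel time} as well as to the energy, and to observe that the sweep then improves the cost term by term.

\subsubsection{Exact relaxations for time and energy}
Lu, Feng and Wu~\cite{LFW} treat a train model with fixed journey time by means of small variations of an optimal solution.
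Moehle~\cite{Moe} treats a different model, written in the time domain, by explicitly converting a relaxed solution into a feasible one.

For problem~\eqref{eq:prob}, the relaxation, the tightened bounds and the exactness theorem are all due to Ardizzoni, Consolini, Laurini and Locatelli, who consider a free final speed in~\cite{ACLL0} and a fixed one in~\cite{ACLL}.
They argue by contradiction, lowering one coordinate of an optimal solution by a small amount and estimating the change in cost.
Reference~\cite{ACLL} outlines this argument, refers to~\cite{ACLL0} for the details, and adds two arguments for the last step and for an active lower bound.
Our comparison is with the proof as presented in~\cite{ACLL}.
According to its abstract, the later article~\cite{Later} proves the exactness of a different relaxation, which retains only the bounds given by the least and the greatest feasible profiles.
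The relaxation studied here has no tightened upper bounds.
No result of any of these papers is used below.

\subsection{Outline of the paper}
Section~\ref{sec:relax} defines the tightened relaxation, and Section~\ref{sec:loss} rewrites its objective function.
Section~\ref{sec:exact} proves exactness.
Section~\ref{sec:assum} checks that our assumptions follow from those of~\cite{ACLL}, and Section~\ref{sec:concl} concludes.

\section{Convex relaxation and bound tightening}
\label{sec:relax}
The relaxation of~\cite{ACLL} replaces $1/\sqrt{w_i}$, in~\eqref{eq:obj} and~\eqref{eq:power}, with a new variable $t_i\geq 1/\sqrt{w_i}$.
For a given $w$, the only best choice is $t_i=\max\{1/\sqrt{w_i},f_i/p\}$.
Hence, relaxing amounts to dropping~\eqref{eq:power} and minimizing the convex function
$$
J(w)=\sum_{i=1}^{n-1}h\left(\lambda M\max\{\eta f_i,f_i\}+\max\left\{\frac{1}{\sqrt{w_i}},\frac{f_i}{p}\right\}\right).
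$$
On the feasible region of~\eqref{eq:prob}, which we call $W$, this function coincides with~\eqref{eq:obj}.

Starting from the value $y$ at point $i$, the values reached at point $i+1$ by coasting, by using the whole power, and by using the largest admissible traction are, respectively,
$$
C_i(y)=(1-h\gamma)y-hb_i,\qquad
Q_i(y)=C_i(y)+\frac{hp}{\sqrt y},\qquad
T_i(y)=\min\{C_i(y)+hg\mu,\ Q_i(y)\},
$$
with $Q_i(0)=+\infty$.
Let $\bar w=(p/(g\mu))^2$ be the critical squared speed.
Then $T_i=C_i+hg\mu$ on $[0,\bar w]$, while $T_i=Q_i$ on $[\bar w,\infty)$.
Since $hf_i=w_{i+1}-C_i(w_i)$, constraints~\eqref{eq:force} and~\eqref{eq:power} together say that
\begin{equation}
\label{eq:step}
C_i(w_i)-hg\mu\leq w_{i+1}\leq T_i(w_i).
\end{equation}
We make two assumptions, which are in force through the end of Section~\ref{sec:exact}.
\begin{assumption}
\label{as:step}
The discretization step satisfies $1-h\gamma\geq hp/(2\bar w^{3/2})$.
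\end{assumption}
\begin{assumption}
\label{as:slope}
For every $i<n$ with $\wmax_i>\bar w$ we have $\gamma\bar w+b_i\leq g\mu$, that is, $T_i(\bar w)\geq\bar w$.
\end{assumption}
The second says that the vehicle is able to hold the critical speed wherever it is allowed to exceed it.
The first gives $C_i'>0$, and $Q_i'(y)=1-h\gamma-hp/(2y^{3/2})>0$ for $y>\bar w$.
Thus, the continuous functions $C_i$ and $T_i$ are strictly increasing and unbounded on $[0,\infty)$.

The tightened lower bounds of~\cite{ACLL} are
\begin{equation}
\label{eq:l}
l_n=\wfin,\qquad l_i=\min\{y\geq\wmin_i\ :\ T_i(y)\geq l_{i+1}\},\quad i=n-1,\ldots,1,
\end{equation}
and the tightened relaxation is the convex problem
\begin{equation}
\label{eq:relax}
\min_{w\in R}J(w),\qquad R=\{w\ :\ l\leq w\leq\wmax,\ \ |f_i|\leq g\mu,\ i=1,\ldots,n-1\}.
\end{equation}
We have $W\subseteq R$.
Indeed, if $w\in W$, then $w_n=l_n$, and $w_{i+1}\geq l_{i+1}$ gives $T_i(w_i)\geq l_{i+1}$ by~\eqref{eq:step}, so that $w_i\geq l_i$.
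Note also that $w_1=\winit$ and $w_n=\wfin$ for all $w\in R$.

\section{The objective function as a sum of losses}
\label{sec:loss}
Let $a^+=\max\{a,0\}$ and $\kappa=\lambda M+1/p$.
We define the loss incurred in going from $y$ to $z$ over step $i$ as
$$
L_i(y,z)=\underbrace{\kappa h\gamma\, y}_{\text{drag}}
+\underbrace{\lambda M(1-\eta)\,\big(C_i(y)-z\big)^+}_{\text{braking}}
+\underbrace{\tfrac1p\,\big(Q_i(y)-z\big)^+}_{\text{unused power}}.
$$
\begin{lmm}
\label{lem:loss}
The difference $J(w)-\sum_{i=1}^{n-1}L_i(w_i,w_{i+1})$ is constant on $R$.
\end{lmm}
\begin{proof}
Applying $\max\{a,a'\}=a'+(a-a')^+$ to both maxima, we see that the $i$-th term of $J$ equals
$$
\kappa hf_i+\lambda M(1-\eta)\big(C_i(w_i)-w_{i+1}\big)^++\tfrac1p\big(Q_i(w_i)-w_{i+1}\big)^+ .
$$
By~\eqref{eq:dyn}, this is $L_i(w_i,w_{i+1})+\kappa(w_{i+1}-w_i+hb_i)$.
Summing over $i$, the difference is $\kappa(w_n-w_1+h\sum_i b_i)$, and $w_1,w_n$ are fixed.
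\end{proof}

\section{Exactness of the tightened relaxation}
\label{sec:exact}
Given $w\in R$, we let the vehicle follow $w$ as closely as its traction allows:
\begin{equation}
\label{eq:pass}
x_1=w_1,\qquad x_{i+1}=\min\{w_{i+1},\,T_i(x_i)\},\quad i=1,\ldots,n-1.
\end{equation}
\begin{proposition}
\label{prop:pass}
For every $w\in R$ we have $x\in W$, and $J(x)<J(w)$ unless $x=w$.
\end{proposition}
\begin{proof}
\emph{Feasibility.}
By construction $x_i\leq w_i$.
We show by induction that
\begin{equation}
\label{eq:inv}
x_i\geq l_i\qquad\text{and}\qquad x_i\geq\min\{w_i,\bar w\}.
\end{equation}
This is clear for $i=1$.
If it holds for some $i<n$, then $T_i(x_i)\geq T_i(l_i)\geq l_{i+1}$, so that $x_{i+1}\geq l_{i+1}$.
For the second inequality there are two cases.
\begin{itemize}
\item[(a)] If $w_i\leq\bar w$, then $x_i=w_i$, and $f_i\leq g\mu$ means $w_{i+1}\leq T_i(w_i)$. Hence $x_{i+1}=w_{i+1}$.
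\item[(b)] If $w_i>\bar w$, then $x_i\geq\bar w$, and $T_i(x_i)\geq T_i(\bar w)\geq\bar w$ by Assumption~\ref{as:slope}. Hence $x_{i+1}\geq\min\{w_{i+1},\bar w\}$.
\end{itemize}
This proves~\eqref{eq:inv}.
In particular, $x_1,\ldots,x_{n-1}>0$ and $l\leq x\leq w$, so that $x$ satisfies~\eqref{eq:box} and $x_n=w_n$.
Moreover, $x$ satisfies~\eqref{eq:step}.
The upper bound holds by construction.
The lower bound holds because $T_i(x_i)\geq C_i(x_i)$ and $w_{i+1}\geq C_i(w_i)-hg\mu\geq C_i(x_i)-hg\mu$.
Thus, $x\in W$.

\medskip\noindent
\emph{Cost.}
By Lemma~\ref{lem:loss} it suffices to compare the losses.
A step of type (a) is unchanged.
At a step of type (b), both $x_i$ and $w_i$ lie in $[\bar w,\infty)$, where $C_i\leq Q_i=T_i$ and all three functions are increasing.
Therefore, $L_i(x_i,z)$ is constant for $z\geq T_i(x_i)$, and $L_i(y,z)$ is nondecreasing in $y\geq\bar w$.
These two facts give
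\begin{equation}
\label{eq:key}
L_i(x_i,x_{i+1})=L_i(x_i,w_{i+1})\leq L_i(w_i,w_{i+1}).
\end{equation}
If $x\neq w$, let $i$ be the last index with $x_i<w_i$.
Then $i<n$, step $i$ is of type (b), and $w_{i+1}=x_{i+1}\leq Q_i(x_i)<Q_i(w_i)$.
So the third term of $L_i$ makes~\eqref{eq:key} strict.
\end{proof}

The main result follows at once.
\begin{thrm}
\label{thm:main}
Under Assumptions~\ref{as:step} and~\ref{as:slope}, problem~\eqref{eq:prob} is feasible if and only if its relaxation~\eqref{eq:relax} is feasible, and the two problems have the same optimal value and the same optimal solutions.
\end{thrm}
\begin{proof}
We have $W\subseteq R$, and the two objective functions agree on $W$.
By Proposition~\ref{prop:pass}, every point of $R\setminus W$ is strictly worse than some point of $W$.
\end{proof}

When the problems are feasible, one may speak of \emph{the} optimal solution, as in~\cite{ACLL}.
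A minimizer exists because $R$ is bounded and $J\to\infty$ as any of $w_1,\ldots,w_{n-1}$ tends to $0$, so that the sublevel sets of $J$ in $R$ are compact.
It is unique because the minimizers of~\eqref{eq:relax} form a convex subset of $W$ on which~\eqref{eq:obj}, a strictly convex function of $w_1,\ldots,w_{n-1}$, is constant.

\section{Comparison with the original assumptions}
\label{sec:assum}
Proposition~5.1 of~\cite{ACLL} does not list its hypotheses.
Through the results on which its proof relies, it inherits Assumptions~3.1, 3.2 and~4.1 of that paper.
They relate to ours as follows.
\begin{itemize}
\item Assumption~4.1 of~\cite{ACLL} is our Assumption~\ref{as:step}.
\item Assumption~3.2 of~\cite{ACLL} requires that, whenever $\wmax_i>\bar w$,
$$
\frac{p}{\sqrt{\hat w_i}}\geq\gamma\hat w_i+b_i,\qquad\text{where}\quad
\hat w_i=\frac{\bar w+hb_i}{1-h\gamma}=\bar w+\frac{h(\gamma\bar w+b_i)}{1-h\gamma}.
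$$
This implies our Assumption~\ref{as:slope}.
Indeed, $\gamma\bar w+b_i>g\mu$ would give $\hat w_i>\bar w$, and then $p/\sqrt{\hat w_i}<g\mu<\gamma\hat w_i+b_i$.
\item Assumption~3.1 of~\cite{ACLL}, namely
\begin{equation}
\label{eq:old}
(1-h\gamma)\bar w-hg(1+c)>\left(\frac{hp}{2(\lambda\gamma\Pmax h+1-\lambda)}\right)^{2/3},
\end{equation}
is not needed.
\end{itemize}
Hence, Theorem~\ref{thm:main} contains Proposition~5.1 of~\cite{ACLL} in full.
We end by showing that some condition on the slope is unavoidable.
\begin{proposition}
If Assumption~\ref{as:slope} is omitted, the optimal values of~\eqref{eq:prob} and~\eqref{eq:relax} may differ, even when Assumption~\ref{as:step} and~\eqref{eq:old} hold.
\end{proposition}
\begin{proof}
Take $n=4$, $h=M=1$, $p=\frac72$, $g=10$, $\mu=\frac1{10}$, $\gamma=\lambda=c=0$, $b=(\frac{71}{8},\frac{71}{8},0)$ and $\wmax=(16,16,16,1)$, so that $\winit=16$ and $\wfin=1$.
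Then $\bar w=\frac{49}{4}$, and both Assumption~\ref{as:step} and~\eqref{eq:old} hold.
The point $(16,8,\frac18,1)$ belongs to $W$.
Every $w\in W$ has $w_3\leq T_2(T_1(16))=\frac18$, and so costs at least $\sqrt8>2.8$.
The point $(16,\frac{65}{8},\frac14,1)$ has forces $(1,1,\frac34)$ and lies above a point of $W$, hence above $l$.
It therefore belongs to $R$, and its cost is $\frac27+\sqrt{8/65}+2<2.7$.
\end{proof}

\section{Conclusions}
\label{sec:concl}
We have derived the hidden convexity of the speed planning problem from a telescoping identity and the monotonicity of the maximum traction map.
Each ingredient has a single role.
The tightened bounds ensure that the forward pass reaches the prescribed final speed, the slope assumption keeps its corrections in the range where power is the binding limit, and in that range no loss can increase.
The argument never uses the optimality of the relaxed profile.
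As a result, it also converts any feasible point of the relaxation, in $O(n)$ operations, into a feasible profile of no greater cost.

\end{document}
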